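\documentclass[10pt,letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm,algorithmic}
\usepackage[noadjust]{cite}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\diag}{\operatorname{diag}}
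\newcommand{\ms}[1]{\|#1\|_1}
\newcommand{\mx}[1]{\|#1\|_\infty}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Accelerated Computation of the Unified\\ Graph-Based Rate Optimization Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rate-distortion and capacity-cost functions with side information, as well as the conditional graph entropy, are instances of a graph-based problem formulated by Yuan, Guo, Huang and Jin. Their alternating minimization algorithm has an $O(1/n)$ error bound, and hence a cost proportional to $1/\epsilon$ for accuracy $\epsilon$. We reduce the exponent of $1/\epsilon$ from $1$ to $1/2$ and keep the cost nearly linear in the size of the instance. Let $N$ be the number of nonzero transition probabilities of an explicitly given finite instance. For a fixed Lagrange multiplier, $n$ iterations of our algorithm leave an error of at most $(11\log N+18)/n^2$. The iterations are implicit, and we show that each reduces to polylogarithmically many symmetric diagonally dominant linear systems. Consequently, at every feasible loss level, a feasible solution within $\epsilon$ of the optimum can be found with an expected number of $N\epsilon^{-1/2}\log^{O(1)}(N/\epsilon)$ operations on real numbers. A deterministic version based on matrix-vector products needs $N\epsilon^{-3/4}\log^{O(1)}(N/\epsilon)$ operations. Neither bound depends on the values of the probabilities or of the losses.
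\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ide} information makes the limits of source and channel coding considerably harder to evaluate. The Wyner-Ziv rate-distortion function~\cite{WZ}, the Gelfand-Pinsker capacity~\cite{GP} and the optimal rate for lossless computing~\cite{OR} all have single-letter characterizations. Each of them, however, optimizes a difference of two mutual informations over an auxiliary random variable with a large alphabet, and closed forms are rare.

Yuan, Guo, Huang and Jin~\cite{YGHJ} placed these quantities in one framework: minimize $I(U;V)-I(U;W)$, where $(V,U)$ must be an edge of a given bipartite graph and an expected loss must not exceed a given level. Their convergence theorem~\cite[Theorem~5]{YGHJ} bounds the Lagrangian error of an alternating minimization algorithm by $O(\log|\cU|/n)$ after $n$ iterations. The resulting cost for accuracy $\epsilon$ is
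\begin{equation}\label{eq:old}
O\big(|\cU||\cV||\cW|\,\epsilon^{-1}\log|\cU|\big).
\end{equation}

In this work, we replace $\epsilon^{-1}$ in~\eqref{eq:old} by $\epsilon^{-1/2}$, at the price of randomization and further logarithmic factors. The result holds for every instance of the unified problem, with both the graph constraint and the loss constraint.

\subsection{Previous Methods}

The Blahut-Arimoto (BA) algorithm~\cite{Blahut,Arimoto} treats the problems without side information and has an $O(1/n)$ error bound. It was extended to problems with side information in~\cite{DYW,CSX} and to the conditional graph entropy in~\cite{HNB}. The algorithms in~\cite{Hayashi,Chen} adjust the Lagrange multiplier during the iterations so as to meet a prescribed distortion, and~\cite{YGHJ} carried this over to the unified problem. For the classical capacity, faster variants and finer asymptotic rates were obtained in~\cite{MD,Yu,Nakagawa}, with gains that depend on the channel. Another approach passes to dual geometric programs~\cite{CB,SBP}. General convex solvers handle such programs with a logarithmic dependence on $1/\epsilon$, but their cost bounds are superlinear in the size of the instance. To our knowledge, no earlier bound for the unified problem, or for its Wyner-Ziv or Gelfand-Pinsker case, combines a nearly linear dependence on the size with a power of $1/\epsilon$ below one, uniformly in the data.

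There is an obstacle to a generic acceleration. BA type algorithms are mirror descent methods, and their $O(1/n)$ rate comes from smoothness relative to the entropy~\cite{HSF}. Aguirre and Ostrovskii~\cite{AO} proved that, under this assumption alone, deterministic first-order methods have worst-case error $\Omega(1/n)$ on simplices of dimension $\Omega(n^2)$. We therefore work with the specific structure of the problem.

Several of our tools have precedents. Linearly growing weights and implicit steps come from accelerated proximal methods~\cite{Guler,DN}, and the primal-dual accounting is in the spirit of~\cite{WA}. Keeping a one-sided invariant under small multiplicative steps, in order to obtain local smoothness, is an idea from positive linear programming~\cite{AK,AZO}. Recent work in that area also solves proximal steps iteratively in nearly linear time~\cite{DK}. One of our inner loops is analyzed by the relative smoothness argument of~\cite{LFN}. The monotonicity of Newton's method for convex fixed-point equations is familiar from policy iteration~\cite{PB}. Solvers for diagonally dominant systems have been applied to matrix scaling~\cite{CMTV}, Perron vectors~\cite{AJSS} and norms of nonnegative matrices~\cite{PS}, and our continuation in a decreasing shift resembles that of~\cite{AJSS}.

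\subsection{Our Contributions}

Let $N\le|\cU||\cV||\cW|$ be the number of nonzero transition probabilities of the instance, which is assumed to be given explicitly.

1) We design an implicit iteration whose Lagrangian error after $n$ steps is $O(\log N/n^2)$. It moves the joint distribution of $(U,W)$ with long steps, and two multiplier vectors indexed by $\cV$ and $\cW$ with short steps.

2) We show that an implicit step can be computed with a nearly linear expected number of operations. This is the main part of the work. With side information, the step contains a nonlinear system on a bipartite graph for each letter $u$, and these systems are coupled through the marginals of $V$ and $W$. Using monotonicity and log-convexity, we reduce the whole step to $O(\log^5(Nn))$ symmetric diagonally dominant (SDD) linear systems.

3) For every feasible loss level, we obtain a feasible $\epsilon$-optimal solution with $\tilde O(N\epsilon^{-1/2})$ expected operations, or with $\tilde O(N\epsilon^{-3/4})$ operations deterministically (Theorem~\ref{thm:main}). No lower bound on the probabilities, upper bound on the losses or nondegeneracy of the optimum is assumed.

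\subsection*{Notations}
Logarithms are natural and all alphabets are finite. Products, quotients, powers, exponentials, logarithms and inequalities of vectors are entrywise. A scalar added to a vector is added to every entry. For a positive definite matrix $\sH$, let $\|x\|_{\sH}^2=x^\top\sH x$. The symbol $\tilde O$ hides a factor $\log^{O(1)}(N/\epsilon)$, and all implied constants are absolute. As in the count~\eqref{eq:old}, an arithmetic operation, comparison, exponential or logarithm on real numbers has unit cost.

\section{The Graph-Based Problem and Its Special Cases}
\label{sec:problem}

Let $\cE\subseteq\cV\times\cU$ be the edge set of a bipartite graph in which every $v\in\cV$ has a neighbor. We are given a positive distribution $p$ on $\cV$. For each edge $e=(v,u)$, we are also given a distribution $p(\cdot|v,u)$ on $\cW$ and a loss $l_e\in[0,\infty)$. A loss that depends on $w$ is first averaged over $w$. Throughout, $q$ denotes a conditional distribution $q(u|v)$ supported on $\cE$. Under the joint distribution $p_vq(u|v)p(w|v,u)$, put
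\[
\cO(q)=I(U;V)-I(U;W),\qquad \Loss(q)=\sum_{e=(v,u)\in\cE}p_vq(u|v)l_e .
\]
The problem of~\cite{YGHJ} is to compute the rate-loss function
\begin{equation}\label{eq:problem}
T(L)=\min\{\cO(q):\Loss(q)\le L\}.
\end{equation}
It is feasible exactly when $L\ge L_{\min}=\sum_vp_v\min_{u:(v,u)\in\cE}l_{(v,u)}$.

Let $N$ be the number of triples $(v,u,w)$ with $(v,u)\in\cE$ and $p(w|v,u)>0$. We discard the letters $u$ and $w$ that occur in no such triple. Then $|\cU|,|\cV|,|\cW|,|\cE|\le N$, and since $\cO(q)=H(U|W)-H(U|V)$,
\begin{equation}\label{eq:range}
|\cO(q)|\le\log N .
\end{equation}
Subtract from each $l_{(v,u)}$ the smallest loss at $v$, and subtract $L_{\min}$ from $L$. This leaves the problem unchanged. Hence we assume that $L_{\min}=0$ and that each $v$ has an edge $e(v)$ with $l_{e(v)}=0$.

The following special cases are established in~\cite[Section~II]{YGHJ}.

\subsection{Rate-Distortion Problems with Side Information}\label{sec:rd}
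The encoder observes $S_1$. The decoder observes $S_2$ and reconstructs a function of $(S_1,S_2)$ in an alphabet $\hat{\mathcal Z}$. Here $V=S_1$, $W=S_2$ and $\cU=\hat{\mathcal Z}^{\cS_2}$, so that $N\le N_{\rm RD}=|\cS_1||\cS_2||\hat{\mathcal Z}|^{|\cS_2|}$. This includes the Wyner-Ziv problem.

\subsection{Capacity-Cost Problems with Side Information}\label{sec:cc}
A channel has input alphabet $\mathcal X$ and output alphabet $\mathcal Y$. The state $S_1$ is known to the encoder and the state $S_2$ to the decoder. Here $V=S_1$, $\cW=\mathcal Y\times\cS_2$ and $\cU=\mathcal X^{\cS_1}$, and the capacity-cost function is $-T$. Thus $N\le N_{\rm CC}=|\cS_1||\cS_2||\mathcal Y||\mathcal X|^{|\cS_1|}$. This includes the Gelfand-Pinsker problem.

\subsection{Conditional Graph Entropy}
Here $\cV$ is the vertex set of a graph, $\cU$ is the list of its independent sets, $\cE$ is the membership relation, and $p(w|v,u)=p(w|v)$. All losses are zero.

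\section{Reductions of the Graph-Based Problem}
\label{sec:reductions}

We first eliminate $q$ for a fixed multiplier, and then deal with small probabilities and with the loss constraint. The three lemmas of this section are proved in Appendix~\ref{app:reductions}.

\subsection{An Equivalent Form for a Fixed Multiplier}

Call $(u,w)$ a \emph{cell} if $p(w|v,u)>0$ for some edge $(v,u)$. The set $\cC$ of cells has at most $N$ elements. Define $P\in\mathbb R^{\cE\times\cC}$ by
\[
P_{(v,u),(u',w)}=\begin{cases}p(w|v,u),&u'=u,\\0,&u'\ne u.\end{cases}
\]
This matrix has $N$ nonzero entries, and its rows sum to one. When needed, a vector indexed by $\cV$ is read as a vector on $\cE$ through $(v,u)\mapsto v$, and a vector indexed by $\cW$ as a vector on $\cC$ through $(u,w)\mapsto w$. For $Y>0$ on $\cC$ and $Q\ge0$ on $\cE$, let
\[
G(Y)=\exp(P\log Y),\qquad a(Q)_v=\sum_uQ_{(v,u)},\qquad b(Q)_w=\sum_u(P^\top Q)_{(u,w)} .
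\]
The entries of $G(Y)$ are geometric means, so $G$ is multiplicative and $G(Y)\le PY$. The vectors $a(Q)$, $b(Q)$ and $P^\top Q$ are the marginals of $V$, $W$ and $(U,W)$ induced by $Q$. Each has total mass $\ms Q$.

Fix $s\ge0$ and put $K=\ee^{-sl}$, so that $0<K\le1$ and $K_{e(v)}=1$. Let
\[
F_s^*=\min_q\{\cO(q)+s\,\Loss(q)\}.
\]
Let $\cR$ be the set of positive vectors $r$ on $\cC$ with $\sum_ur_{(u,w)}=1$ for every $w$. For $r\in\cR$, define
\[
z(r)=a(KG(r)),\qquad F_s(r)=-\ip{p}{\log z(r)},\qquad q_r=\frac{KG(r)}{z(r)} .
\]
The next lemma restates the partial minimizations used in~\cite{YGHJ}.

\begin{lemma}\label{lem:form}
The function $\cO$ is convex. Moreover, $\cO(q_r)+s\,\Loss(q_r)\le F_s(r)$ for all $r\in\cR$, and $\inf_{r\in\cR}F_s(r)=F_s^*$.
\end{lemma}

\subsection{Small Probabilities and the Loss Constraint}

Let $r^{\rm un}\in\cR$ be uniform over the cells of each $w$. For an integer $n\ge2$ and $r\in\cR$, put
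\begin{equation}\label{eq:mix}
p'=(1-n^{-3})p+n^{-3}/|\cV|,\qquad r^\sharp=(1-n^{-3})r+n^{-3}r^{\rm un}.
\end{equation}
Let $F_s'$ and $F_s'^*$ be defined with $p'$ in place of $p$.

\begin{lemma}\label{lem:mix}
For all $r\in\cR$, we have $F_s(r^\sharp)-F_s^*\le F_s'(r)-F_s'^*+(2\log N+5)/n^2$.
\end{lemma}

The optimal multiplier can be arbitrarily large when $L$ is close to $L_{\min}$. Nevertheless, the length of a search for it can be bounded independently of $L$ and $l$.

\begin{lemma}\label{lem:bisect}
Let $L\ge L_{\min}$ and $0<\epsilon\le1/2$. Suppose that a procedure returns, for any instance and any $s\ge0$, some $q$ with $\cO(q)+s\,\Loss(q)\le F_s^*+\epsilon/2$. Then a feasible solution of~\eqref{eq:problem} with value at most $T(L)+\epsilon$ is obtained from at most $2+\lceil\log_2((4\log N+2)/\epsilon)\rceil$ calls on instances of size at most $N$, with $O(N)$ further operations per call.
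\end{lemma}

\section{The Accelerated Algorithm}
\label{sec:algorithm}

\subsection{The Implicit Iteration}

To motivate the iteration, suppose that $r\in\cR$ minimizes $F_s$. Let $Y$ and $\nu$ be the optimal distributions of $(U,W)$ and of $W$, and let $\mu=-\log z(r)$. The optimal distribution of $(V,U)$ is then $Q=pK\ee^{\mu}G(Y/\nu)$, and
\[
a(Q)=p,\qquad b(Q)=\nu,\qquad P^\top Q=Y .
\]
At time $t$, we correct the first two equations by steps of order $1/t$ in $\mu$ and $\nu$, and the third by a step of order $t$ in $\log Y$. All three residuals are evaluated at the new point.

Fix the number of iterations $n\ge2$, and put
\[
\eta=\frac1{32n^2},\qquad\kappa=\frac1{4Nn^2},\qquad A_t=\frac{t(t+1)}2 .
\]
Let $Q_1$ equal $p_v$ on each edge $e(v)$ and zero on the other edges. The initial state is
\begin{equation}\label{eq:init}
Y_1=1/N,\qquad\nu_1=b(Q_1)+1/N,\qquad\mu_1=\log(2N),
\end{equation}
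where $Y_1$, $\nu_1$ and $\mu_1$ are indexed by $\cC$, $\cW$ and $\cV$, respectively.

\begin{definition}\label{def:step}
A \emph{step} at time $t\ge2$ is a triple $(\hat a_t,\hat b_t,Y_t)$ of positive vectors on $\cV$, $\cW$ and $\cC$. It determines
\begin{gather}
\mu_t=\mu_{t-1}+\frac6{t-1}\Big(1-\frac{\hat a_t}p\Big),\qquad
\nu_t=\frac{(t-1)\nu_{t-1}+4\hat b_t}{t+3},\label{eq:update}\\
Q_t=pK\ee^{\mu_t}G(Y_t/\nu_t),\qquad X_t=\kappa+P^\top Q_t .\label{eq:Q}
\end{gather}
The step is \emph{admissible} if
\begin{subequations}\label{eq:adm}
\begin{align}
\mx{\log\hat a_t-\log a(Q_t)}&\le\eta,\label{eq:adma}\\
\mx{\log\hat b_t-\log(b(Q_t)+\kappa)}&\le\eta,\label{eq:admb}\\
\Big\|\log Y_t-\frac1{t+1}\log Y_{t-1}-\frac t{t+1}\log X_t\Big\|_\infty&\le\eta.\label{eq:admc}
\end{align}
\end{subequations}
\end{definition}

The solution is recovered from the weighted average
\begin{equation}\label{eq:avg}
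\bar Y_t=\frac1{A_t}\sum_{k=1}^tkY_k,\qquad
(r_t)_{(u,w)}=\frac{(\bar Y_t)_{(u,w)}}{\sum_{u'}(\bar Y_t)_{(u',w)}} .
\end{equation}
The following lemma is proved in Appendix~\ref{app:outer}.

\begin{lemma}\label{lem:outer}
Let $1\le t\le n$, and suppose that the steps at times $2,\dots,t$ are admissible. Then
\[
F_s(r_t)-F_s^*\le\frac{9\log N+13}{t(t+1)},\qquad\ms{Y_t}\le6\log N+9 .
\]
\end{lemma}

\subsection{Computation of an Admissible Step}
\label{sec:step}

A fast rate for an implicit scheme is useful only if the steps are cheap. In this subsection we assume that $p\ge1/(Nn^3)$, which holds for $p'$ in~\eqref{eq:mix}. We fix $2\le t\le n$ and assume that all earlier steps are admissible.

Let $Z=Nn$. A positive quantity is called \emph{moderate} if it lies in $[Z^{-c},Z^c]$ for an absolute constant $c$. In particular, $c$ does not depend on $t$, on $s$ or on the instance. A vector is moderate if its entries are.

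We begin with~\eqref{eq:admc}. Put $\beta=t/(t+1)$ and $\xi^\circ=\log Y_{t-1}$. For $h\in\mathbb R^\cE$ and $x\in\mathbb R^\cC$, let
\[
Q(h,x)=\ee^{h+Px},\qquad X(h,x)=\kappa+P^\top Q(h,x),\qquad
\cT_h(x)=(1-\beta)\xi^\circ+\beta\log X(h,x).
\]
With $h_k=\log(pK)+\mu_k-P\log\nu_k$, condition~\eqref{eq:admc} says that $\log Y_t$ is an approximate fixed point of $\cT_{h_t}$. By~\eqref{eq:update}, every choice of $(\hat a_t,\hat b_t)$ gives $h_t\le h^\circ$, where
\begin{equation}\label{eq:hcirc}
h^\circ=h_{t-1}+\frac6{t-1}+\log\frac{t+3}{t-1}\le h_{t-1}+\frac{20}t .
\end{equation}
The fixed point amplifies an increase of $h$ by a factor of at most $t$, which is offset by the bound $20/t$ in~\eqref{eq:hcirc}. This is the reason for part iii) of the next lemma, whose proof is in Appendix~\ref{app:ranges}.

\begin{lemma}\label{lem:ranges}
Under the assumptions of this subsection, the following hold.
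\begin{enumerate}[i)]
\item The vectors $Y_k$, $\nu_k$ and $\ee^{\mu_k}$ are moderate for $k<t$.
\item For every $h$, the map $\cT_h$ has a unique fixed point $\xi(h)$, and $\xi(h)\ge\log(\kappa/2)$. Each entry of $\xi(h)$ is a smooth, convex and non-decreasing function of $h$. If $x\le\cT_h(x)$ then $x\le\xi(h)$, and if $x\ge\cT_h(x)$ then $x\ge\xi(h)$.
\item For all $h\le h^\circ$, the vectors $\ee^{\xi(h)}$ and $X(h,\xi(h))$ are moderate.
\end{enumerate}
\end{lemma}

Plain iteration of $\cT_h$ contracts only by the factor $t/(t+1)$, which would cancel the acceleration. We use Newton's method instead.

\begin{definition}
A \emph{Newton system} is a linear system with matrix
\[
\sH=\diag(X)-\beta P^\top\diag(Q)P,\qquad Q>0,\quad X=\kappa+P^\top Q,
\]
to be solved with a prescribed relative error $Z^{-O(1)}$ in the norm $\|\cdot\|_\sH$.
\end{definition}

The next two lemmas are proved in Appendix~\ref{app:newton}.

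\begin{lemma}\label{lem:linear}
We have $(1-\beta)\diag(X)\preceq\sH\preceq\diag(X)$. A Newton system reduces to one SDD system with $O(N)$ nonzero entries, and can be solved with $N\log^{O(1)}Z$ expected operations. It can also be solved deterministically by $O(\sqrt t\log Z)$ products with $P$ and $P^\top$, using $O(N\sqrt t\log Z)$ operations in total.
\end{lemma}

\begin{lemma}\label{lem:cell}
Let $h\le h^\circ$, and let $\eta_1\le1/2$ be moderate. A vector within $\eta_1$ of $\xi(h)$ in the maximum norm can be computed with $O(\log^2Z)$ Newton systems and $O(N\log^2Z)$ further operations.
\end{lemma}

It remains to satisfy~\eqref{eq:adma} and~\eqref{eq:admb}. Given a guess $(\hat a_t,\hat b_t)$, we compute $h_t$, the fixed point $\xi(h_t)$ and the marginals of $Q(h_t,\xi(h_t))$. We then move the guess a fraction of order $1/\log^2Z$ of the way towards these marginals. Appendix~\ref{app:marginal} specifies this damped iteration and proves the following.

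\begin{lemma}\label{lem:marginal}
An admissible step at time $t$ exists. It can be computed with $O(\log^3Z)$ applications of Lemma~\ref{lem:cell} and $O(N\log^3Z)$ further operations.
\end{lemma}

The complete procedure is summarized in Algorithm~\ref{alg:main}.

\begin{algorithm}[t]
\caption{Accelerated Algorithm for a Fixed Multiplier}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Distribution $p$, matrix $P$, losses $l$, multiplier $s\ge0$, number of iterations $n\ge2$.
\ENSURE An approximate minimizer of $\cO+s\,\Loss$.
\STATE Replace $p$ by $p'$ from~\eqref{eq:mix}, and initialize by~\eqref{eq:init}.
\FOR{$t=2,\dots,n$}
\STATE Compute an admissible step $(\hat a_t,\hat b_t,Y_t)$ by Lemma~\ref{lem:marginal}.
\STATE Compute $\mu_t$ and $\nu_t$ by~\eqref{eq:update}.
\ENDFOR
\STATE Compute $r_n$ by~\eqref{eq:avg}, and $r=r_n^\sharp$ by~\eqref{eq:mix}.
\RETURN $q_r$.
\end{algorithmic}
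\end{algorithm}

\subsection{Convergence, Complexity and Comparisons}

We now return to an arbitrary instance of~\eqref{eq:problem}.

\begin{theorem}\label{thm:rate}
For every $s\ge0$ and $n\ge2$, the output $q$ of Algorithm~\ref{alg:main} satisfies
\[
\cO(q)+s\,\Loss(q)-F_s^*\le\frac{11\log N+18}{n^2}.
\]
Each iteration uses $O(\log^5(Nn))$ Newton systems and $O(N\log^5(Nn))$ further operations.
\end{theorem}

\begin{IEEEproof}
Since $p'\ge1/(Nn^3)$, Lemmas~\ref{lem:cell} and~\ref{lem:marginal} provide admissible steps at the stated cost, by induction on $t$. Lemma~\ref{lem:outer}, applied to $p'$, gives $F_s'(r_n)-F_s'^*\le(9\log N+13)/n^2$. The error bound follows from Lemmas~\ref{lem:mix} and~\ref{lem:form}.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let an instance of~\eqref{eq:problem} with $N$ nonzero transition probabilities be given explicitly. Let $L\ge L_{\min}$ and $0<\epsilon\le1/2$. A conditional distribution $q$ supported on $\cE$ with
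\[
\Loss(q)\le L,\qquad T(L)\le\cO(q)\le T(L)+\epsilon
\]
can be computed, together with $\cO(q)$,
\begin{enumerate}[i)]
\item by a randomized algorithm with $\tilde O(N\epsilon^{-1/2})$ expected operations;
\item by a deterministic algorithm with $\tilde O(N\epsilon^{-3/4})$ operations, in which all linear systems are solved by matrix-vector products.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Take $n=\lceil\sqrt{(22\log N+36)/\epsilon}\,\rceil$, so that $\log(Nn)=O(\log(N/\epsilon))$. By Theorem~\ref{thm:rate}, Algorithm~\ref{alg:main} can serve as the procedure in Lemma~\ref{lem:bisect}. Altogether we need $O(\epsilon^{-1/2}\log^7(N/\epsilon))$ Newton systems and $\tilde O(N\epsilon^{-1/2})$ further operations. By Lemma~\ref{lem:linear}, a system costs $\tilde O(N)$ operations in expectation, or $\tilde O(N\sqrt n)=\tilde O(N\epsilon^{-1/4})$ deterministically. Evaluating $\cO(q)$ costs $O(N)$.
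\end{IEEEproof}

Applying Theorem~\ref{thm:main} to the special cases in Section~\ref{sec:problem} gives the following.

\begin{corollary}
At every feasible distortion or cost level, the rate-distortion function of Section~\ref{sec:rd} and the capacity-cost function of Section~\ref{sec:cc} can be computed within $\epsilon\in(0,1/2]$ with
\[
N_{\rm RD}\,\epsilon^{-1/2}\log^{O(1)}(N_{\rm RD}/\epsilon)\quad\text{and}\quad
N_{\rm CC}\,\epsilon^{-1/2}\log^{O(1)}(N_{\rm CC}/\epsilon)
\]
expected operations, respectively. Given the list $\cU$ of independent sets, the same bound holds for the conditional graph entropy, with size parameter $|\cU||\cV||\cW|$.
\end{corollary}

\begin{remark}
Since $N\le|\cU||\cV||\cW|$, Theorem~\ref{thm:main} improves~\eqref{eq:old} by the factor $\epsilon^{-1/2}$ up to logarithms, and by $\epsilon^{-1/4}$ without randomization. The simplified graph characterizations of~\cite[Section~IV]{YGHJ} produce smaller instances of~\eqref{eq:problem}, so their savings can be combined with ours.
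\end{remark}

\begin{remark}
The matrix $\sH$ has one diagonal block for each $u$. For the classical rate-distortion problem ($|\cW|=1$) the blocks are scalars, and for the classical capacity problem ($|\cV|=1$) they are diagonal minus rank one. In these cases a Newton system is solved directly in $O(N)$ operations. It is side information that turns the blocks into systems on general bipartite graphs.
\end{remark}

\begin{remark}
Theorem~\ref{thm:rate} is consistent with the lower bound of~\cite{AO}. That bound concerns arbitrary entropy-smooth functions accessed through values and gradients, whereas Algorithm~\ref{alg:main} uses the matrix $P$ itself.
\end{remark}

\section{Discussions}

Our results are worst-case operation counts in real arithmetic. The logarithmic factors are large and have not been optimized. The bounds improve on~\eqref{eq:old} once $1/\epsilon$ exceeds a fixed power of $\log N$, and we report no numerical experiments. Like~\eqref{eq:old}, they inherit the exponential size of $\cU$ in the examples of Section~\ref{sec:problem}. The number of iterations is fixed in advance, and we make no claim that the iterates converge to a single optimal solution, as those of~\cite{YGHJ} do. We do not know whether matrix-vector products alone can achieve the exponent $1/2$ for the whole class~\eqref{eq:problem}.

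\appendices

\section{Proofs of Lemmas~\ref{lem:form}, \ref{lem:mix} and~\ref{lem:bisect}}
\label{app:reductions}

\subsection{Proof of Lemma~\ref{lem:form}}
The function
\[
GD(q\|r)=\sum_{v,u,w}p_vq(u|v)p(w|v,u)\log\frac{q(u|v)}{r_{(u,w)}}
\]
is jointly convex by the log-sum inequality. The difference $GD(q\|r)-\cO(q)$ is the conditional relative entropy between the distribution of $U$ given $W$ and $r$. It is nonnegative, and its infimum over $\cR$ is zero. Hence $\cO=\inf_rGD(\cdot\|r)$ is convex. Also,
\[
GD(q\|r)+s\,\Loss(q)=F_s(r)+\sum_vp_vD\big(q(\cdot|v)\,\|\,q_r(\cdot|v)\big).
\]
Setting $q=q_r$ gives the inequality in the lemma. Taking the infimum over $(q,r)$ gives $F_s^*=\inf_rF_s(r)$.

\subsection{Proof of Lemma~\ref{lem:mix}}
Let $\theta=n^{-3}$. Since $r^\sharp\ge(1-\theta)r$, passing from $r$ to $r^\sharp$ increases $F_s$ and $F_s'$ by at most $-\log(1-\theta)\le2\theta$. Since $\theta/N\le z(r^\sharp)\le N$ and $p-p'=\theta(p-1/|\cV|)$, we have $|F_s(r^\sharp)-F_s'(r^\sharp)|\le\theta\log(N^2/\theta)$. With $\delta=\theta(2+\log(N^2/\theta))$, it follows that
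\[
F_s(r^\sharp)\le F_s'(r)+\delta,\qquad F_s'(r^\sharp)\le F_s(r)+\delta
\]
for all $r\in\cR$. The second inequality gives $F_s'^*\le F_s^*+\delta$. The first then gives the lemma, because
$2\delta=(4\log N+4+6\log n)/n^3\le(2\log N+5)/n^2$ for $n\ge2$.

\subsection{Proof of Lemma~\ref{lem:bisect}}
Recall that $L_{\min}=0$. If $L=0$, delete the edges of positive loss and call the procedure with $s=0$. If $L>0$, rescale the losses so that $L=1$. As $F_s^*\le T(1)+s$, the output $q_s$ of the procedure satisfies
\begin{equation}\label{eq:qs}
\cO(q_s)+s\,(\Loss(q_s)-1)\le T(1)+\epsilon/2 .
\end{equation}
If $\Loss(q_0)\le1$, return $q_0$. Otherwise, let $\bar s=2\log N+1$. A solution of zero loss exists, so $F_{\bar s}^*\le\log N$ by~\eqref{eq:range}. Hence $\bar s\,\Loss(q_{\bar s})\le2\log N+\epsilon/2\le\bar s$.

Bisection of $[0,\bar s]$ now yields $s_-<s_+\le s_-+\epsilon/2$ and outputs $q_-,q_+$ with $\Loss(q_-)>1\ge\Loss(q_+)$. No monotonicity in $s$ is needed for this. Choose $\theta\in[0,1]$ such that $q=\theta q_-+(1-\theta)q_+$ has loss $1$, and put
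\[
y=\theta(\Loss(q_-)-1)=(1-\theta)(1-\Loss(q_+))\in[0,1].
\]
By convexity and~\eqref{eq:qs}, $\cO(q)\le T(1)+\epsilon/2+(s_+-s_-)y\le T(1)+\epsilon$.

\section{Proof of Lemma~\ref{lem:outer}}
\label{app:outer}

Write $a_k=a(Q_k)$ and $b_k=b(Q_k)$, and define
\[
\Phi_k=\ip p{\mu_k}+\ms{\nu_k}+\ms{\bar Y_k}-2,\qquad d_k=\ip p{\mu_k}+1-\ms{\nu_k}.
\]
We compare $\Phi_k$ with $F_s(r_k)$, then $d_k$ with $F_s^*$, and finally the two sequences with each other. Since $A_{k-1}=k(k-1)/2$, the updates~\eqref{eq:update} can be written as
\begin{equation}\label{eq:updateA}
A_{k-1}\,p\,(\mu_k-\mu_{k-1})=3k(p-\hat a_k),\qquad
A_{k-1}(\nu_k-\nu_{k-1})=2k(\hat b_k-\nu_k).
\end{equation}
Throughout, $1\le j\le t$.

\subsection{The Primal Bound}
We show that
\begin{equation}\label{eq:primal}
F_s(r_j)\le\Phi_j+6\eta .
\end{equation}
By $\ee^y\ge1+y$ and the first identity in~\eqref{eq:updateA},
\[
A_{k-1}p\,\ee^{-\mu_{k-1}/3}\ge A_{k-1}p\Big(1+\frac{\mu_k-\mu_{k-1}}3\Big)\ee^{-\mu_k/3}=(A_kp-k\hat a_k)\,\ee^{-\mu_k/3}.
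\]
The second identity gives
\[
A_k\nu_k=A_{k-1}\frac{\nu_k+\nu_{k-1}}2+k\hat b_k\ge A_{k-1}\sqrt{\nu_k\nu_{k-1}}+k\hat b_k .
\]
Divide the last inequality by $\sqrt{\nu_k}$, and sum both inequalities over $2\le k\le j$. Using~\eqref{eq:adma}, \eqref{eq:admb}, $a_1=p$ and $b_1\le\nu_1$, we obtain
\begin{equation}\label{eq:stocks}
\frac1{A_j}\sum_{k=1}^jk\,a_k\ee^{-\mu_k/3}\ge\ee^{-\eta}p\,\ee^{-\mu_j/3},\qquad
\frac1{A_j}\sum_{k=1}^j\frac{k\,b_k}{\sqrt{\nu_k}}\le\ee^\eta\sqrt{\nu_j}.
\end{equation}

Let $\bar y_w=\sum_u(\bar Y_j)_{(u,w)}$, so that $r_j=\bar Y_j/\bar y$. Put $z=z(r_j)$ and $\bar Q=pKG(r_j)/z$. The vector $\bar Q$ is a probability distribution on $\cE$. For every $k\ge1$ we have $Q_k\le pK\ee^{\mu_k}G(Y_k/\nu_k)$. This is an equality for $k\ge2$, and for $k=1$ it follows from $\nu_1\le2$ and~\eqref{eq:init}. Since $G$ is multiplicative,
\[
Q_k\ee^{-\mu_k}/z\le\bar Q\,G(Y_k/\bar Y_j)\,G(\bar y/\nu_k).
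\]
Multiply by $Q_k^2$, take cube roots, and use the inequality of arithmetic and geometric means:
\begin{align*}
Q_k\ee^{-\mu_k/3}z^{-1/3}
&\le\big(\bar Q\,G(Y_k/\bar Y_j)\big)^{1/3}\big(Q_k\,G(\sqrt{\bar y/\nu_k})\big)^{2/3}\\
&\le\tfrac13\,\bar Q\cdot P(Y_k/\bar Y_j)+\tfrac23\,Q_k\cdot P\sqrt{\bar y/\nu_k}.
\end{align*}
Sum over the edges and average over $k\le j$ with weights $k/A_j$. The first term on the right contributes $1/3$. By~\eqref{eq:stocks},
\[
\ee^{-\eta}\ip p{\ee^{-(\mu_j+\log z)/3}}\le\frac13+\frac23\ee^\eta\sum_w\sqrt{\bar y_w\nu_{j,w}}\le\frac{\ee^\eta}3\big(1+\ms{\bar Y_j}+\ms{\nu_j}\big).
\]
Dividing by $\ee^\eta$ and using $\ee^y\ge1+y$ again gives
\[
1-2\eta+\tfrac13\big(F_s(r_j)-\ip p{\mu_j}\big)\le\tfrac13\big(1+\ms{\bar Y_j}+\ms{\nu_j}\big),
\]
which is~\eqref{eq:primal}.

\subsection{The Dual Bound}
Let $q^*$ attain $F_s^*$, and put $Q^*=pq^*$, $Y^*=P^\top Q^*$ and $b^*=b(Q^*)$. With the convention $0\log0=0$,
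\[
F_s^*=\Big\langle Q^*,\log\frac{Q^*}{pK}\Big\rangle-\ip{Y^*}{\log Y^*}+\ip{b^*}{\log b^*}.
\]
For $k\ge2$, the log-sum inequality and $P^\top Q_k\le X_k$ give
$\ip{Q^*}{\log(Q^*/Q_k)}\ge\ip{Y^*}{\log(Y^*/X_k)}$. Substituting~\eqref{eq:Q}, we get
\[
\ip p{\mu_k}+\ip{b^*}{\log(b^*/\nu_k)}\le F_s^*+\ip{Y^*}{\log(X_k/Y_k)}.
\]
The left side is at least $d_k$, because $\ip{b^*}{\log(b^*/\nu_k)}\ge1-\ms{\nu_k}$. By~\eqref{eq:admc},
\begin{equation}\label{eq:XY}
k\log(X_k/Y_k)\le\log(Y_k/Y_{k-1})+(k+1)\eta .
\end{equation}
Now $Y^*$ is a probability vector, $Y_1=1/N$ and $\sum_{k=2}^n(k+1)\le n^2$. Summing over $k$ therefore yields
\begin{equation}\label{eq:dual}
\sum_{k=2}^jk\,d_k\le(A_j-1)F_s^*+\log\ms{Y_j}+\log N+\eta n^2 .
\end{equation}

\subsection{Completing the Proof}
By~\eqref{eq:updateA} and $A_k\bar Y_k=A_{k-1}\bar Y_{k-1}+kY_k$,
\begin{align*}
A_k\Phi_k-A_{k-1}\Phi_{k-1}
&=k\big(\ip p{\mu_k}+\ms{\nu_k}-2\big)+3k\big(1-\ms{\hat a_k}\big)+2k\big(\ms{\hat b_k}-\ms{\nu_k}\big)+k\ms{Y_k}\\
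&=k\big(d_k+2\ms{\hat b_k}-3\ms{\hat a_k}+\ms{Y_k}\big).
\end{align*}
Conditions~\eqref{eq:adma} and~\eqref{eq:admb} give
\[
2\ms{\hat b_k}-3\ms{\hat a_k}\le2\ee^\eta\big(\ms{Q_k}+N\kappa\big)-3\ee^{-\eta}\ms{Q_k}\le-(1-7\eta)\ms{Q_k}+3N\kappa .
\]
Condition~\eqref{eq:admc} and the inequality of means give $(k+1)\ee^{-\eta}Y_k\le Y_{k-1}+kX_k$. Hence
\[
k\ms{Q_k}\ge(1-\eta)(k+1)\ms{Y_k}-\ms{Y_{k-1}}-kN\kappa .
\]
Combining the last three displays, we have
\begin{equation}\label{eq:increment}
A_k\Phi_k-A_{k-1}\Phi_{k-1}\le k\,d_k+\ms{Y_{k-1}}-\ms{Y_k}+8\eta(k+1)\ms{Y_k}+4kN\kappa .
\end{equation}

Let $y_{\max}=\max_{k\le t}\ms{Y_k}$. By~\eqref{eq:range} and~\eqref{eq:init}, $\ms{Y_1}\le1$ and $\Phi_1-F_s^*\le2\log N+1+\log2$. Sum~\eqref{eq:increment} over $2\le k\le j$, and use~\eqref{eq:primal}, \eqref{eq:dual} and the values of $\eta$ and $\kappa$. This gives
\[
A_j\big(F_s(r_j)-F_s^*\big)+\ms{Y_j}\le3\log N+3+\log2+\frac7{32}+\log\ms{Y_j}+\frac{y_{\max}}4 .
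\]
Since $\log y\le y/4+\log4-1$, it follows that
\begin{equation}\label{eq:energy}
A_j\big(F_s(r_j)-F_s^*\big)+\frac34\ms{Y_j}\le3\log N+\frac{13}3+\frac{y_{\max}}4 .
\end{equation}
The first term is nonnegative by Lemma~\ref{lem:form}. Choosing $j$ with $\ms{Y_j}=y_{\max}$ gives $y_{\max}\le6\log N+26/3$. Substituting this into~\eqref{eq:energy} for $j=t$ gives $A_t(F_s(r_t)-F_s^*)\le(9\log N+13)/2$, as required.

\section{Proof of Lemma~\ref{lem:ranges}}
\label{app:ranges}

\emph{Part i).} The claim is clear for $k=1$, so let $2\le k<t$. Lemma~\ref{lem:outer} bounds $Y_k$ from above. Since $X_k\ge\kappa$ and $\eta\le\frac k{k+1}\log2$, induction using~\eqref{eq:admc} gives $Y_k\ge\kappa/2$. Thus $Y_k$ is moderate. By~\eqref{eq:XY}, $X_k$ is moderate, and so $\ms{Q_k}\le Z^{O(1)}$. Then $\hat b_k$ is moderate by~\eqref{eq:admb}. So is $\nu_k$, which is a convex combination of $\nu_1,\hat b_2,\dots,\hat b_k$.

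Next, $a(Q_k)=p\,\ee^{\mu_k}a(KG(Y_k/\nu_k))$. The last factor is moderate, because $K\le1$ and $K_{e(v)}=1$. Since $p$ is moderate, $\ee^{\mu_k}\le Z^{O(1)}$. If $\mu_{k,v}<\mu_{k-1,v}$, then $\hat a_{k,v}>p_v$ by~\eqref{eq:update}. In that case $a(Q_k)_v\ge\ee^{-\eta}p_v$, and hence $\mu_{k,v}\ge-c\log Z$ for an absolute constant $c$. Therefore $\mu_{k,v}\ge\min\{\mu_{k-1,v},-c\log Z\}$ in all cases. This gives a lower bound whose exponent does not grow with $k$.

\emph{Part ii).} Each entry of $\cT_h(x)$ is jointly convex and non-decreasing in $(h,x)$. For scalars $y,y'\ge0$,
\begin{equation}\label{eq:shift}
\cT_{h+y'}(x+y)\le\cT_h(x)+\beta(y+y').
\end{equation}
Thus $\cT_h$ is a $\beta$-contraction in the maximum norm, and its iterates converge from any point to a unique fixed point $\xi(h)$. Monotonicity of $\cT_h$ gives the two comparison statements. The iterates starting from zero are convex and non-decreasing in $h$ by induction, and so is their limit. The lower bound follows from $X\ge\kappa$ and $Y_{t-1}\ge\kappa/2$. Finally, the Jacobian
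\begin{equation}\label{eq:J}
J=\frac{\partial\cT_h}{\partial x}=\beta\diag(X)^{-1}P^\top\diag(Q)P
\end{equation}
is nonnegative with row sums at most $\beta$. Hence $I-J$ has a nonnegative inverse, and $\xi$ is smooth by the implicit function theorem.

\emph{Part iii).} We claim that $\log X(h_{t-1},\xi^\circ)\le\xi^\circ+O(\log Z)/t$. For $t\ge3$, the left side is $\log X_{t-1}$, and the claim follows from~\eqref{eq:XY} and part i). For $t=2$, it follows directly from~\eqref{eq:init}. By~\eqref{eq:hcirc}, there is therefore a scalar $0\le y=O(\log Z)$ with $\log X(h^\circ,\xi^\circ)\le\xi^\circ+y/t$. By~\eqref{eq:shift},
\[
\cT_{h^\circ}(\xi^\circ+y)\le\xi^\circ+\beta y/t+\beta y=\xi^\circ+y .
\]
Part ii) now gives $\log(\kappa/2)\le\xi(h)\le\xi(h^\circ)\le\xi^\circ+y$ for all $h\le h^\circ$. The statement about $X$ follows from the fixed-point equation $\beta\log X(h,\xi(h))=\xi(h)-(1-\beta)\xi^\circ$.

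\section{Proofs of Lemmas~\ref{lem:linear} and~\ref{lem:cell}}
\label{app:newton}

\subsection{Proof of Lemma~\ref{lem:linear}}
Jensen's inequality gives $(Px)^2\le P(x^2)$. Hence $0\preceq P^\top\diag(Q)P\preceq\diag(P^\top Q)\preceq\diag(X)$, which proves the bounds on $\sH$.

Consider the system $\sH\Delta=f$ and the matrix
\[
\hat\sH=\begin{pmatrix}\beta\diag(Q)&-\beta\diag(Q)P\\-\beta P^\top\diag(Q)&\diag(X)\end{pmatrix}.
\]
It is symmetric and weakly diagonally dominant, and it has $O(N)$ nonzero entries. Its quadratic form is
\[
\|(y,x)\|_{\hat\sH}^2=\beta\ip Q{(y-Px)^2}+\|x\|_\sH^2 .
\]
The solution for the right-hand side $(0,f)$ is $(P\Delta,\Delta)$, whose $\hat\sH$-norm equals $\|\Delta\|_\sH$. Thus, if an approximate solution has relative error $\delta$ in the $\hat\sH$-norm, its second component has relative error at most $\delta$ in the $\sH$-norm.

We apply the theorem of Spielman and Teng~\cite{ST}. Given a symmetric, weakly diagonally dominant $d\times d$ matrix $\hat\sH$ with nonnegative diagonal and $m$ nonzero entries, a vector $g$ and $\delta\in(0,1/2]$, their algorithm returns $\tilde x$ with $\|\tilde x-\hat\sH^\dagger g\|_{\hat\sH}\le\delta\|\hat\sH^\dagger g\|_{\hat\sH}$ in expected time $m\log^{O(1)}d\cdot\log(1/\delta)$. This gives the randomized bound.

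For the deterministic bound, use the Chebyshev iteration with preconditioner $\diag(X)$. If the preconditioned spectrum lies in $[1/\chi,1]$, then $k$ steps from zero have relative error at most $2((\sqrt\chi-1)/(\sqrt\chi+1))^k$ in the $\sH$-norm~\cite{Saad}. Here $\chi=t+1$, and each step costs $O(N)$.

\subsection{One Newton Step}
Call $x$ a \emph{subsolution} for $h$ if $x\le\cT_h(x)$. From a subsolution, Newton's method converges quadratically with a constant that does not deteriorate as $\beta\to1$.

\begin{lemma}\label{lem:newton}
Let $x$ be a subsolution for $h$, and let $\omega=\xi(h)-x$. Let $J$ be the Jacobian~\eqref{eq:J} at $x$, and put $\Delta=(I-J)^{-1}(\cT_h(x)-x)$. Then $0\le\Delta\le\omega$. If $\mx{\tilde\Delta-\Delta}\le\delta$, then $x^+=x+\tilde\Delta-2(t+1)\delta$ is a subsolution for $h$, and
\[
\mx{\xi(h)-x^+}\le\mx\omega^2+(2t+3)\delta .
\]
\end{lemma}

\begin{IEEEproof}
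Put $\zeta=\cT_h(x)-x\ge0$, so that $\Delta\ge0$. By convexity, $\cT_h(x+\Delta)\ge\cT_h(x)+J\Delta=x+\Delta$. Thus $x+\Delta$ is a subsolution, and $\Delta\le\omega$.

Let $f=\cT_h(x+\omega)-\cT_h(x)=\omega-\zeta$, so that $0\le f\le\omega$, and let $\phi=\ee^\omega-1$. Evaluate $Q$ and $X$ at $(h,x)$. Jensen's inequality gives $\ee^{P\omega}-1\le P\phi$, and therefore
\[
\ee^{f/\beta}=1+\frac{P^\top\big(Q\,(\ee^{P\omega}-1)\big)}X\le1+\frac{J\phi}\beta .
\]
By Bernoulli's inequality, $\ee^f\le1+J\phi$. It follows that
\[
(I-J)\phi\le\ee^\omega-\ee^f\le\ee^{\mx\omega}\zeta .
\]
Since $(I-J)^{-1}\ge0$, we obtain $\omega\le\phi\le\ee^{\mx\omega}\Delta$. Hence
\[
0\le\omega-\Delta\le\big(1-\ee^{-\mx\omega}\big)\omega\le\mx\omega^2 ,
\]
which implies the error bound for $x^+$.

Finally, $\cT_h$ is a contraction and $x+\Delta$ is a subsolution, so $\cT_h(x+\tilde\Delta)\ge x+\tilde\Delta-2\delta$. By~\eqref{eq:shift}, $\cT_h(x^+)\ge x+\tilde\Delta-2\delta-2\beta(t+1)\delta=x^+$.
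\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:cell}}
Put $\delta=\eta_1/(16(2t+3))$. Suppose that $x$ is a subsolution for some $h'\le h^\circ$, with $\mx{\xi(h')-x}\le1/4$. The vector $\Delta$ of Lemma~\ref{lem:newton} solves $\sH\Delta=X\,(\cT_{h'}(x)-x)$, where $Q$ and $X$ are evaluated at $(h',x)$. As $x\le\xi(h')$, the vector $X$ is moderate by Lemma~\ref{lem:ranges}. By Lemma~\ref{lem:linear},
\[
\|\Delta\|_\sH^2\le\ms X,\qquad\mx{\tilde\Delta-\Delta}^2\le\frac{t+1}\kappa\|\tilde\Delta-\Delta\|_\sH^2 .
\]
So one Newton system and $O(N)$ further operations give $\tilde\Delta$ within $\delta$ of $\Delta$. By Lemma~\ref{lem:newton}, such a step turns a subsolution with error $y\le1/4$ into a subsolution with error at most
\begin{equation}\label{eq:newtonerr}
y^2+\eta_1/16\le1/8 .
\end{equation}

We follow the path $g(\theta)=\xi(h-\theta)$ as the scalar $\theta\ge0$ decreases to zero. By Lemma~\ref{lem:ranges}, $g$ is convex and non-increasing, and $g(0)-g(\theta)\le\lambda$ for all $\theta\ge0$, where $1\le\lambda=O(\log Z)$. The same lemma lets us choose $1\le\theta_0=O(\log Z)$ such that
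\[
\ms{Q(h-\theta_0,g(\theta_0))}\le\ee^{-\theta_0}\ms{Q(h,g(0))}\le\kappa/8 .
\]
Then $x=(1-\beta)\xi^\circ+\beta\log\kappa$ is a subsolution for $h-\theta_0$, and it is within $1/8$ of $g(\theta_0)$.

While $\theta>1/(8t)$, replace $\theta$ by $\theta'=(1-1/(8\lambda))\theta$. By convexity,
\[
g(\theta')-g(\theta)\le\frac{g(0)-g(\theta)}{8\lambda}\le\frac18 .
\]
Once $\theta\le1/(8t)$, take $\theta'=0$. By~\eqref{eq:shift}, $\cT_h(g(\theta)+t\theta)\le g(\theta)+t\theta$, so again $g(0)-g(\theta)\le t\theta\le1/8$. In both cases the current vector remains a subsolution for $h-\theta'$, and its error is at most $1/4$. One Newton step restores the error bound $1/8$, by~\eqref{eq:newtonerr}.

We reach $\theta=0$ after $O(\lambda\log(8t\theta_0))=O(\log^2Z)$ steps. By~\eqref{eq:newtonerr}, another $O(\log Z)$ steps reduce the error below $\eta_1$.

\section{Proof of Lemma~\ref{lem:marginal}}
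\label{app:marginal}

\subsection{A Convex Potential for the Marginals}
Let $i$ range over the disjoint union of $\cV$ and $\cW$. We parametrize the pair $(\hat a_t,\hat b_t)$ as $m(\sigma)$, where $\sigma=(\sigma_\cV,\sigma_\cW)\ge0$ and
\[
m_v(\sigma_v)=\frac{t-1}6\,p_v\sigma_v,\qquad m_w(\sigma_w)=\frac{t-1}4\,\nu_{t-1,w}\,(\ee^{\sigma_w}-1).
\]
Each $m_i$ is convex and increasing, with $m_i(0)=0$. Hence $m_i(\sigma_i)\le\sigma_im_i'(\sigma_i)$, and the inverse of $m_i$ is concave. By~\eqref{eq:update} and~\eqref{eq:hcirc}, the choice $(\hat a_t,\hat b_t)=m(\sigma)$ gives
\[
h_t=h(\sigma)=h^\circ-\sigma_\cV-P\sigma_\cW .
\]
Let $\kappa_0\le\kappa$ be a moderate number, to be fixed at the end of the proof. Put
\[
Q(\sigma)=Q\big(h(\sigma),\xi(h(\sigma))\big),\qquad M(\sigma)=\big(a(Q(\sigma))+\kappa_0,\ b(Q(\sigma))+\kappa\big).
\]
Our aim is to solve $m(\sigma)=M(\sigma)$ approximately.

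By Lemma~\ref{lem:ranges}, the entries of $\log Q(\sigma)$ are convex and non-increasing in $\sigma$. Sums of log-convex functions are log-convex, so the same holds for $\log M(\sigma)$. The lemma also gives $\kappa_0\le M(\sigma)\le\Gamma$ for $\sigma\ge0$, where $\Gamma=Z^{O(1)}$ does not depend on $\kappa_0$. Let
\[
\Lambda=\max\{2,\log(\Gamma/\kappa_0)\}=O(\log Z).
\]
Convexity of $\log M$ on the segment from $0$ to $\sigma$ yields the key inequality
\begin{equation}\label{eq:ray}
M(\theta\sigma)\le\ee^{(1-\theta)\Lambda}M(\sigma),\qquad0\le\theta\le1 .
\end{equation}

Define
\[
\Psi(\sigma)=\max_{Y>0}\Big\{\ip{\ee^{h(\sigma)}}{G(Y)}+\sum_{c\in\cC}\big(\kappa\log Y_c-\beta\,Y_c^{1+1/t}Y_{t-1,c}^{-1/t}\big)\Big\}-\kappa_0\sum_v\sigma_v-\kappa\sum_w\sigma_w .
\]
The expression in braces is concave in $Y$. Its stationarity condition is $X(h(\sigma),\log Y)/Y=(Y/Y_{t-1})^{1/t}$, which is the fixed-point equation of $\cT_{h(\sigma)}$. The maximum is thus attained at $Y=\ee^{\xi(h(\sigma))}$. Consequently $\Psi$ is smooth and $\nabla\Psi=-M$. It is convex, being a maximum of convex functions of $\sigma$.

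As $M$ is non-increasing, the symmetric matrix $\nabla^2\Psi$ has nonnegative entries. Letting $\theta\uparrow1$ in~\eqref{eq:ray} gives
\begin{equation}\label{eq:rowsum}
\nabla^2\Psi(\sigma)\,\sigma\le\Lambda M(\sigma).
\end{equation}
For $\sigma>0$, apply $2y_iy_j\le y_i^2\sigma_j/\sigma_i+y_j^2\sigma_i/\sigma_j$ to each term of $y^\top\nabla^2\Psi(\sigma)y$. Together with~\eqref{eq:rowsum}, this gives
\begin{equation}\label{eq:hess}
\nabla^2\Psi(\sigma)\preceq\Lambda\diag\big(M(\sigma)/\sigma\big).
\end{equation}

Finally, let $\rho(\sigma)=\sum_i\int_0^{\sigma_i}m_i(y)\,dy$ and $\Xi=\rho+\Psi$, so that $\nabla\Xi=m-M$. The function $\Xi$ is strongly convex on $\{\sigma\ge0\}$, and $\partial_i\Xi<0$ whenever $\sigma_i=0$. Its minimizer $\sigma^*$ on this set is therefore positive, and it satisfies $m(\sigma^*)=M(\sigma^*)$.

\subsection{The Damped Iteration and Its Invariant}
Let $\eta_1\le\eta/4$ be a moderate tolerance, to be chosen below. Define $\tilde M(\sigma)$ in the same way as $M(\sigma)$, but with $\xi(h(\sigma))$ replaced by the output of Lemma~\ref{lem:cell}. Then $\mx{\log\tilde M-\log M}\le\eta_1$, and in particular $M/2\le\tilde M\le2M$. With $\gamma=1/(8\Lambda^2)$, the iteration is
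\begin{equation}\label{eq:damped}
m(\sigma^{(0)})=\tilde M(0),\qquad m(\sigma^{(k+1)})=(1-\gamma)\,m(\sigma^{(k)})+\gamma\,\tilde M(\sigma^{(k)}).
\end{equation}
The inverse of $m$ is explicit, so an iteration needs one application of Lemma~\ref{lem:cell} and $O(N)$ further operations. All iterates, and also $\sigma^*$, lie in the box
\[
\mathcal B=\{\sigma:\kappa_0/2\le m(\sigma)\le2\Gamma\}.
\]
On $\mathcal B$, the numbers $\sigma_i$ and $m_i'(\sigma_i)$ are moderate, with exponents that do not depend on $\eta_1$.

We claim that every iterate satisfies
\begin{equation}\label{eq:invariant}
M(\sigma)\le6\Lambda\,m(\sigma).
\end{equation}
Initially, $M(\sigma^{(0)})\le M(0)\le2m(\sigma^{(0)})$. Suppose that~\eqref{eq:invariant} holds at an iterate $\sigma$, and let $\sigma^+$ be the next one. We have $m(\sigma^+)\ge(1-\gamma)m(\sigma)$, and so $\sigma^+\ge(1-\gamma)\sigma$ by concavity of the inverse of $m$. By monotonicity and~\eqref{eq:ray}, every point $\sigma'$ of the segment from $\sigma$ to $\sigma^+$ satisfies
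\begin{equation}\label{eq:segment}
m(\sigma')\ge(1-\gamma)m(\sigma),\qquad M(\sigma')\le\ee^{\gamma\Lambda}M(\sigma).
\end{equation}
Let $y=M_i(\sigma)/m_i(\sigma_i)\le6\Lambda$. Since $y/(1-\gamma+\gamma y/2)$ is increasing in $y$,
\[
\frac{M_i(\sigma^+)}{m_i(\sigma_i^+)}\le\frac{\ee^{\gamma\Lambda}y}{1-\gamma+\gamma y/2}\le6\Lambda\,\frac{1+2\gamma\Lambda}{1-\gamma+3\gamma\Lambda}\le6\Lambda .
\]
This proves~\eqref{eq:invariant}.

Since $\gamma\Lambda\le1/16$ and $\gamma\le1/32$, inequalities~\eqref{eq:invariant} and~\eqref{eq:segment} give $M(\sigma')\le7\Lambda m(\sigma')$ on the whole segment. Using~\eqref{eq:hess} and $m_i\le\sigma_im_i'$, we conclude that on this segment
\begin{equation}\label{eq:relsmooth}
\nabla^2\Xi\preceq(1+7\Lambda^2)\nabla^2\rho\preceq\gamma^{-1}\nabla^2\rho .
\end{equation}

\subsection{Linear Convergence}
We follow the argument of~\cite{LFN}, with an error term. Let $D_\rho(x,y)=\rho(x)-\rho(y)-\ip{\nabla\rho(y)}{x-y}$. By~\eqref{eq:relsmooth} and by convexity of $\Psi$, respectively,
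\begin{align*}
\Xi(\sigma^+)&\le\Xi(\sigma)+\ip{\nabla\Xi(\sigma)}{\sigma^+-\sigma}+\gamma^{-1}D_\rho(\sigma^+,\sigma),\\
\Xi(\sigma^*)&\ge\Xi(\sigma)+\ip{\nabla\Xi(\sigma)}{\sigma^*-\sigma}+D_\rho(\sigma^*,\sigma).
\end{align*}
Since $\Xi(\sigma^+)\ge\Xi(\sigma^*)$, we get
\[
0\le\gamma\ip{\nabla\Xi(\sigma)}{\sigma^+-\sigma^*}+D_\rho(\sigma^+,\sigma)-\gamma D_\rho(\sigma^*,\sigma).
\]
The iteration~\eqref{eq:damped} says that $\gamma\nabla\Xi(\sigma)=\nabla\rho(\sigma)-\nabla\rho(\sigma^+)+\gamma(\tilde M(\sigma)-M(\sigma))$. Moreover,
\[
\ip{\nabla\rho(\sigma)-\nabla\rho(\sigma^+)}{\sigma^+-\sigma^*}=D_\rho(\sigma^*,\sigma)-D_\rho(\sigma^*,\sigma^+)-D_\rho(\sigma^+,\sigma).
\]
Therefore
\[
D_\rho(\sigma^*,\sigma^+)\le(1-\gamma)D_\rho(\sigma^*,\sigma)+\gamma\ip{\tilde M(\sigma)-M(\sigma)}{\sigma^+-\sigma^*}.
\]
On $\mathcal B$, the inner product is at most $\eta_1Z^{O(1)}$, and $Z^{-O(1)}\mx{\sigma-\sigma^*}^2\le D_\rho(\sigma^*,\sigma)\le Z^{O(1)}$. It follows that
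\[
\mx{\sigma^{(k)}-\sigma^*}^2\le(\ee^{-\gamma k}+\eta_1)\,Z^{O(1)},
\]
with an exponent that does not depend on $\eta_1$. The maps $\log m$ and $\log M$ agree at $\sigma^*$. Both are $Z^{O(1)}$-Lipschitz on $\mathcal B$, the second by~\eqref{eq:rowsum}. We can thus choose a moderate $\eta_1$ and $k=O(\gamma^{-1}\log Z)=O(\log^3Z)$ such that $\sigma=\sigma^{(k)}$ satisfies
\begin{equation}\label{eq:final}
\mx{\log m(\sigma)-\log\tilde M(\sigma)}\le\eta/2 .
\end{equation}

\subsection{Admissibility}
Set $(\hat a_t,\hat b_t)=m(\sigma)$, and let $\log Y_t$ be the approximation of $\xi(h(\sigma))$ used in $\tilde M(\sigma)$. Then
\[
\tilde M(\sigma)=\big(a(Q_t)+\kappa_0,\ b(Q_t)+\kappa\big).
\]
Condition~\eqref{eq:admb} follows from~\eqref{eq:final}. Condition~\eqref{eq:admc} holds because $\cT_{h_t}$ is a contraction and $2\eta_1\le\eta$. Condition~\eqref{eq:adma} follows from~\eqref{eq:final} provided that $\kappa_0\le\eta\,a(Q_t)_v/2$ for all $v$. It remains to choose $\kappa_0$ accordingly.

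Assume that $\kappa_0\le1/(24Nn^3)$, so that $\kappa_0\le p_v/24$. There are two cases.
\begin{enumerate}
\item If $\sigma_v>1$, then $\hat a_{t,v}>p_v/6$. By~\eqref{eq:final}, $a(Q_t)_v\ge p_v/12-\kappa_0\ge p_v/24$.
\item If $\sigma_v\le1$, then $\mu_{t,v}\ge\mu_{t-1,v}-1$. Also $Y_t\ge\kappa/4$ and $\nu_t\le\max\{\nu_{t-1},2\Gamma\}$. Hence, by Lemma~\ref{lem:ranges},
\[
a(Q_t)_v\ge p_v\,\ee^{\mu_{t,v}}\,G(Y_t/\nu_t)_{e(v)}\ge Z^{-O(1)} .
\]
\end{enumerate}
In both cases $a(Q_t)_v\ge Z^{-c_0}$, where the absolute constant $c_0$ depends on neither $\kappa_0$ nor $\eta_1$. We take
\[
\kappa_0=\min\Big\{\frac1{24Nn^3},\ \frac{\eta Z^{-c_0}}2\Big\}.
\]
The parameters are thus fixed in the order $(\Gamma,c_0)$, $\kappa_0$, $(\Lambda,\gamma)$, $(\eta_1,k)$, and each is a function of $N$ and $n$ only. This completes the proof.

\end{document}
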